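# A short proof of the rates of simultaneous greedy approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leviatan and Temlyakov estimated the error of several weak greedy algorithms that approximate $N$ elements of the closed convex hull of a symmetric dictionary simultaneously. They worked in Hilbert spaces and in Banach spaces with modulus of smoothness $\rho(u)\le\gamma u^q$, $1<q\le2$. We derive their three rate theorems, for arbitrary weakness sequences, from one elementary inequality for $N$ monotone sequences. The proof is self-contained and uses neither the rate theorems for a single element nor the geometry of a product space. The constants are explicit, and in two of the theorems the dependence on $N$ improves.

## 1. Introduction and earlier results

This paper concerns greedy algorithms that use one sequence of dictionary elements to approximate several targets $f^1,\dots,f^N$. The basic estimates are Theorems 2.2, 3.1 and 3.3 of Leviatan and Temlyakov [LeT]. Our aim is to prove all three by one short argument. We first recall the algorithms and the estimates.

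Let $X$ be a real Banach space. A *dictionary* is a set $\mathcal D=-\mathcal D$ of unit vectors with dense span, and $A_1(\mathcal D)$ is its closed convex hull. Every $f\in A_1(\mathcal D)$ satisfies $\|f\|\le1$ and
$$
F(f)\le\sup_{g\in\mathcal D}F(g)=:\|F\|_{\mathcal D},\qquad F\in X^*. \tag{1.1}
$$
For $x\ne0$ let $F_x$ be a norming functional, that is, $\|F_x\|=1$ and $F_x(x)=\|x\|$. Put $J_x:=\|x\|F_x$ and $J_0:=0$, so that $J_x(x)=\|x\|^2$. The modulus of smoothness
$$
\rho(u):=\sup_{\|x\|=\|y\|=1}\tfrac12\bigl(\|x+uy\|+\|x-uy\|\bigr)-1
$$
is even and convex, hence nondecreasing on $[0,\infty)$. The space is *uniformly smooth* if $\rho(u)/u\to0$ as $u\to0$.

Fix a *weakness sequence* $\tau=\{t_k\}\subset[0,1]$. Each algorithm below starts from $G_0^i:=0$ and builds approximants $G_k^i$ to $f^i$, $1\le i\le N$. We write
$$
f_k^i:=f^i-G_k^i,\qquad J_k^i:=J_{f_k^i},\qquad M_k:=\max_i\|f_k^i\|.
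$$
If $M_k=0$, the algorithm stops and all later residuals are taken to be zero. All estimates hold for every realization, that is, for all admissible choices.

**Vector Weak Chebyshev Greedy Algorithm (VWCGA).** *At step $k\ge1$:*

1. *Choose $i=i_k$ with $\|f_{k-1}^i\|=M_{k-1}$.*
2. *For this $i$, choose $\varphi_k\in\mathcal D$ with $J_{k-1}^i(\varphi_k)\ge t_k\|J_{k-1}^i\|_{\mathcal D}$.*
3. *For each $j$, let $G_k^j$ be a best approximation to $f^j$ from $V_k^j:=\operatorname{span}\{\varphi_1,\dots,\varphi_k\}$.*

**Vector Weak Relaxed Greedy Algorithm (VWRGA).** *At step $k\ge1$:*

1. *Choose $i=i_k$ with $\|f_{k-1}^i\|=M_{k-1}$.*
2. *For this $i$, choose $\varphi_k\in\mathcal D$ with $J_{k-1}^i(\varphi_k-G_{k-1}^i)\ge t_k\sup_{g\in\mathcal D}J_{k-1}^i(g-G_{k-1}^i)$.*
3. *For each $j$, let $G_k^j$ be a point of the segment $[G_{k-1}^j,\varphi_k]$ nearest to $f^j$.*

**Theorem 1.1** ([LeT, Theorem 2.2]). *Let $\rho(u)\le\gamma u^q$, $1<q\le2$, and $p:=q/(q-1)$. If $f^1,\dots,f^N\in A_1(\mathcal D)$, then the VWCGA and the VWRGA satisfy*
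$$
M_m\le C(q,\gamma)\min\Bigl\{1,\Bigl(\frac1N\sum_{k=1}^mt_k^p\Bigr)^{-1/p}\Bigr\}.
$$

In the next algorithm the selected index need not be that of a largest residual.

**Chebyshev Vector Weak Greedy Algorithm (CVWGA).** *At step $k\ge1$:*

1. *Choose $\varphi_k\in\mathcal D$ with $\max_j|J_{k-1}^j(\varphi_k)|\ge t_k\max_j\|J_{k-1}^j\|_{\mathcal D}$.*
2. *Let $i_k$ be an index attaining the maximum on the left.*
3. *For each $j$, let $G_k^j$ be a best approximation to $f^j$ from $V_k^j:=\operatorname{span}\{\varphi_l: l\le k,\ i_l=j\}$.*

In [LeT], step 3 is phrased as best approximation in $\ell_2^N(X)$ from the span of the vectors having $\varphi_l$ in position $i_l$ and zeros elsewhere. That span is $V_k^1\times\dots\times V_k^N$, so the two definitions agree. In both Chebyshev algorithms $V_0^j:=\{0\}$.

**Theorem 1.2** ([LeT, Theorem 3.3]). *Under the assumptions of Theorem 1.1, the CVWGA satisfies*
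$$
\Bigl(\sum_{i=1}^N\|f_m^i\|^2\Bigr)^{1/2}\le C(q,\gamma)\,N\min\Bigl\{1,\Bigl(\frac1{N^{p/2}}\sum_{k=1}^mt_k^p\Bigr)^{-1/p}\Bigr\}.
$$

Now let $X$ be a Hilbert space, and put $c_k(g):=(\langle f_{k-1}^i,g\rangle)_{i=1}^N\in\mathbb R^N$.

**Simultaneous orthogonal algorithms (OVWGA, WSOGA1, WSOGA2).** *At step $k\ge1$:*

1. *Choose $\varphi_k\in\mathcal D$ with $\|c_k(\varphi_k)\|_r\ge t_k\sup_{g\in\mathcal D}\|c_k(g)\|_s$, where $(r,s)$ is $(\infty,\infty)$, $(2,\infty)$ or $(2,2)$, respectively.*
2. *For each $j$, let $G_k^j$ be the orthogonal projection of $f^j$ onto $\operatorname{span}\{\varphi_1,\dots,\varphi_k\}$.*

These rules ignore signs, so the symmetry of $\mathcal D$ is no restriction here.

**Theorem 1.3** ([LeT, Theorem 3.1]). *If $X$ is a Hilbert space and $f^1,\dots,f^N\in A_1(\mathcal D)$, then these three algorithms satisfy*
$$
\sum_{i=1}^N\|f_m^i\|^2\le N^2\Bigl(1+\frac1N\sum_{k=1}^mt_k^2\Bigr)^{-1}.
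$$

We end the introduction by comparing the proofs. In [LeT] each theorem is reduced to a rate theorem for one element from [T1] or [T2]. For Theorem 1.1 the reduction follows [LuT]: one finds a coordinate by the pigeonhole principle, modifies the weakness sequence, and goes back to the last step at which that coordinate was selected. Theorems 1.2 and 1.3 use a new dictionary in $\ell_2^N(X)$, and Theorem 1.2 also needs Figiel's theorem on the smoothness of that space. The rate for one element is itself obtained by solving for a step size and passing to a recursion for $\|f_k\|^p$. The most streamlined account we know is that of Dereventsov and Temlyakov [DeT, Section 6]. For a recent treatment under quadratic smoothness, see [LZ, Lemma 3.5].

We bypass both the reductions and the recursion for $p$-th powers. We fix the final error $\varepsilon=M_m$ and measure the progress of all the residuals against the single weight $\max(s,\varepsilon)^{-2}$. The weight is the same for every algorithm and every modulus of smoothness. The exponent $q$ enters only in a final substitution.

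Several ingredients are known. The smoothness inequality (2.4) and the orthogonality property of best approximations are standard ([T2], [DeT, Lemmas 4.1 and 6.2]), and we include their proofs. For $N=1$, Lemma 2.1 is the weighted form [T1] of a lemma of DeVore and Temlyakov [DT, Lemma 3.4]. A fixed lower bound for the errors is used in the smoothness term in convergence proofs such as that of [DeT, Theorem 5.1]. Keeping the step sizes free until the end is familiar from the subgradient method [N, Section 3.2]. Our contribution is the form of Lemma 2.1 for several sequences, and its use with weights that depend on the final error.

Wirtz and Haasdonk [WH] earlier improved the dependence on $N$ for a kernel version of the simultaneous orthogonal algorithm. Related vector algorithms are the subject of [WXYZ], whose text we have not seen. We therefore claim no priority for the improved powers of $N$.

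## 2. Simultaneous approximation in uniformly smooth spaces

We treat the three Banach space algorithms together.

**Theorem 2.1.** *Let $X$ be uniformly smooth, let $\tau$ be any weakness sequence, and let $f^1,\dots,f^N\in A_1(\mathcal D)$. Then the VWCGA, the VWRGA and the CVWGA satisfy, for all $m\ge1$ and all $u_1,\dots,u_m\in[0,1]$,*
$$
M_m\Bigl(N+\sum_{k=1}^mt_ku_k\Bigr)\le2N+2\sum_{k=1}^m\rho(2u_k). \tag{2.1}
$$
*In particular, if $\rho(u)\le\gamma u^q$, $1<q\le2$, and $p:=q/(q-1)$, then*
$$
M_m\le4(1+\gamma)\Bigl(1+\frac1N\sum_{k=1}^mt_k^p\Bigr)^{-1/p}. \tag{2.2}
$$

Estimate (2.2) contains Theorem 1.1. It also contains Theorem 1.2, because $(\sum_i\|f_m^i\|^2)^{1/2}\le N^{1/2}M_m$ and $p\ge2$. In that theorem it lowers the coefficient of $(\sum t_k^p)^{-1/p}$ from $N^{3/2}$ to $N^{1/2+1/p}$. Thus the loss for the CVWGA noted in [LeT, Remark 3.2] does not occur.

The proof rests on the following lemma.

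**Lemma 2.1.** *Let $1\ge a_0^i\ge a_1^i\ge\dots\ge a_m^i\ge0$ for $1\le i\le N$, and put $b_k:=\max_ia_k^i$. Suppose that real numbers $w_k$ satisfy*
$$
\sum_{i=1}^N(a_{k-1}^i-a_k^i)\ge w_kb_{k-1}^2,\qquad1\le k\le m.
$$
*Then*
$$
b_m\Bigl(N+\sum_{k=1}^mw_k\Bigr)\le2N-1. \tag{2.3}
$$

*Proof.* We may assume that $\varepsilon:=b_m>0$. Let $h(s):=\max(s,\varepsilon)^{-2}$. Since $\varepsilon\le b_{k-1}$, we have $h\ge b_{k-1}^{-2}$ on $[0,b_{k-1}]$, and so $w_k\le\sum_i\int_{a_k^i}^{a_{k-1}^i}h$. Summing over $k$, and recalling that one of the $a_m^i$ equals $\varepsilon$, we get
$$
\sum_{k=1}^mw_k\le\sum_{i=1}^N\int_{a_m^i}^1h\le(N-1)\Bigl(\frac2\varepsilon-1\Bigr)+\Bigl(\frac1\varepsilon-1\Bigr)=\frac{2N-1}\varepsilon-N.\qquad\square
$$

*Proof of Theorem 2.1.* In each algorithm $G_{k-1}^j$ is a competitor for $G_k^j$. Hence the norms $\|f_k^j\|$ are nonincreasing in $k$ and at most $1$. We may assume that $\varepsilon:=M_m>0$.

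Let $x\ne0$, $\|y\|\le2$ and $u>0$. By the definition of $\rho$, the norms of the two vectors $x\pm u\|x\|y$ add up to at most $2\|x\|(1+\rho(2u))$. Applying $F_x$ shows that $\|x+u\|x\|y\|\ge\|x\|+uJ_x(y)$. Therefore
$$
\|x\|-\bigl\|x-u\|x\|y\bigr\|\ge uJ_x(y)-2\|x\|\rho(2u). \tag{2.4}
$$
This also holds trivially if $x=0$ or $u=0$.

Fix $k\le m$, and put $i:=i_k$, $x:=f_{k-1}^i$ and $G:=G_{k-1}^i$. We claim that there is a $y$ with
$$
\|y\|\le2,\qquad J_x(y)\ge t_kM_{k-1}^2,\qquad\|f_k^i\|\le\|x-\lambda y\|\quad(0\le\lambda\le1). \tag{2.5}
$$

For the VWRGA take $y:=\varphi_k-G$. By induction $\|G\|\le1$, so $\|y\|\le2$. Step 2 and (1.1) give $J_x(y)\ge t_kJ_x(f^i-G)=t_k\|x\|^2=t_kM_{k-1}^2$. The last property holds because $G+\lambda y\in[G,\varphi_k]$.

For the two Chebyshev algorithms consider any residual $z:=f_{k-1}^j$. Its norm cannot be reduced by subtracting an element of $V_{k-1}^j$. So (2.4) gives $J_z(v)\le2\|z\|\rho(2u)/u$ for all $v\in V_{k-1}^j$ with $\|v\|\le2$. Letting $u\to0$ and using $\pm v$, we see that $J_z$ vanishes on $V_{k-1}^j$. Consequently $\|z\|^2=J_z(f^j)\le\|J_z\|_{\mathcal D}$, and either selection rule yields $|J_x(\varphi_k)|\ge t_kM_{k-1}^2$. Take $y:=\pm\varphi_k$ with the appropriate sign. The last property in (2.5) holds because $G+\lambda y\in V_k^i$. This proves the claim.

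Now combine (2.4) and (2.5) with $\lambda=u_k\|x\|\le1$. Since $\varepsilon\|x\|\le M_{k-1}^2$, we obtain
$$
\|f_{k-1}^i\|-\|f_k^i\|\ge t_ku_kM_{k-1}^2-2\|x\|\rho(2u_k)\ge\Bigl(t_ku_k-\frac{2\rho(2u_k)}\varepsilon\Bigr)M_{k-1}^2.
$$
The other norms do not increase. Hence Lemma 2.1 applies with $a_k^j=\|f_k^j\|$ and $w_k=t_ku_k-2\rho(2u_k)/\varepsilon$, and it gives (2.1).

To obtain (2.2), put $S:=1+\frac1N\sum_{k=1}^mt_k^p$ and $u_k:=\frac12S^{-1/q}t_k^{p-1}\in[0,1]$. Since $(p-1)q=p$,
$$
\sum_{k=1}^m\rho(2u_k)\le\frac\gamma S\sum_{k=1}^mt_k^p\le\gamma N,\qquad
N+\sum_{k=1}^mt_ku_k\ge\tfrac12S^{-1/q}\cdot NS=\tfrac12NS^{1/p}.
$$
Inserting these bounds in (2.1) completes the proof. $\square$

**Remark 2.1.** For $t_k\equiv1$ and $m=nN$, the order of (2.2) is best possible, even for the root mean square error. This follows from the usual example with disjoint supports. Take $X=\ell_q$, for which $\rho(u)\le u^q/q$, and $\mathcal D=\{\pm e_l\}$. Let $f^i=(2n)^{-1}\sum_{l\in B_i}e_l$, where the $B_i$ are disjoint sets of size $2n$. If $n_i$ indices of $B_i$ remain unused after $m$ steps, then $\sum_in_i\ge nN$. Since $2/q\ge1$, convexity gives
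$$
M_m\ge\Bigl(\frac1N\sum_{i=1}^N\|f_m^i\|^2\Bigr)^{1/2}\ge\frac1{2n}\Bigl(\frac1N\sum_{i=1}^Nn_i^{2/q}\Bigr)^{1/2}\ge\frac{n^{1/q}}{2n}=\frac12\Bigl(\frac mN\Bigr)^{-1/p}.
$$

## 3. Simultaneous orthogonal algorithms in Hilbert spaces

In a Hilbert space we apply the same lemma to the squares of the norms.

**Theorem 3.1.** *Let $X$ be a Hilbert space, let $\tau$ be any weakness sequence, and let $f^1,\dots,f^N\in A_1(\mathcal D)$. Then the OVWGA, the WSOGA1 and the WSOGA2 satisfy, for all $m\ge1$,*
$$
\sum_{i=1}^N\|f_m^i\|^2\le N\Bigl(1+\frac1N\sum_{k=1}^mt_k^2\Bigr)^{-1},\qquad
M_m^2\le(2N-1)\Bigl(N+\sum_{k=1}^mt_k^2\Bigr)^{-1}.
$$

The first estimate is Theorem 1.3 with $N$ in place of $N^2$. For $t_k\equiv1$ and $m$ a multiple of $N$, the example in Remark 2.1 with $q=2$ shows that both estimates are sharp up to absolute constants.

*Proof.* By orthogonality and (1.1),
$$
\|f_{k-1}^i\|^2=\langle f_{k-1}^i,f^i\rangle\le\sup_{g\in\mathcal D}\langle f_{k-1}^i,g\rangle.
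$$
Hence each of the three selection rules implies $\|c_k(\varphi_k)\|_2\ge t_kM_{k-1}^2$. Comparing $f_k^i$ with $f_{k-1}^i-\langle f_{k-1}^i,\varphi_k\rangle\varphi_k$ gives $\|f_k^i\|^2\le\|f_{k-1}^i\|^2-\langle f_{k-1}^i,\varphi_k\rangle^2$. Therefore
$$
\sum_{i=1}^N\bigl(\|f_{k-1}^i\|^2-\|f_k^i\|^2\bigr)\ge t_k^2M_{k-1}^4.
$$
Lemma 2.1 with $a_k^i=\|f_k^i\|^2$ and $w_k=t_k^2$ gives the second estimate. For the first, apply the lemma to the single sequence $a_k=\frac1N\sum_i\|f_k^i\|^2\le M_k^2$, with $w_k=t_k^2/N$. $\square$

**Remark 3.1.** It is noted in [LeT, Remark 2.2] that in a Hilbert space Theorem 1.1 holds with $C=1$ for the VWCGA and $C=2$ for the VWRGA. A change of weight recovers these values too.

Put $a_k^j=\|f_k^j\|^2$ and $i=i_k$, so that $a_{k-1}^i=M_{k-1}^2$, and assume that $\varepsilon:=M_m^2>0$. The vector $y$ in (2.5) has norm at most $C$. Expanding $\|x-\lambda y\|^2$ with $\lambda=t_ka_{k-1}^i/C^2\le1$ gives
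$$
a_{k-1}^i-a_k^i\ge w_k(a_{k-1}^i)^2,\qquad w_k:=t_k^2/C^2\le1.
$$
Let $\mu$ be the measure $s^{-2}\,ds$ on $[\varepsilon,1]$ plus a unit mass at $\varepsilon$. Its total mass is $1/\varepsilon$. The interval $(a_k^i,a_{k-1}^i]$ has measure at least $w_k$. If $a_k^i\ge\varepsilon$, this follows from the last display, and otherwise the interval contains $\varepsilon$. Intervals belonging to the same index $i$ are disjoint, so $\sum_{k=1}^mw_k\le N/\varepsilon$. Together with $M_m\le1$, this is Theorem 1.1 with the stated constants.
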